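# The Cost of Path Marginalization in Distribution Matching Evolution

Claude

*Autonomous unpublished manuscript*

## Abstract

A reasoning model reports the probability of an answer given one reasoning trace, but importance resampling needs its probability averaged over all traces. Distribution Matching Evolution (DME) substitutes the first for the second. We determine the worst-case cost of correcting this substitution, for algorithms that see only whole-answer probabilities and must return an answer the model generated.

Two $\chi^2$ quantities govern the cost: $C$ bounds the mismatch between model and target, and $K$ bounds the dependence of answers on traces. Without rescoring answers under other traces, the error can stay near one for a number of samples linear in the size of the answer space, even when $C$ and $K$ are constants. With $N$ samples and $M$ expected rescorings, the minimax total variation error is $\Theta(\min\{1,C/N+K/M\})$ for $C\ge4$ and $K\ge16$.

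For $C,K\ge32$ and error $\varepsilon\le1/256$, we also determine the cost of rescoring in $r$ batches, up to factors polynomial in $r$. One batch needs $\Theta(K\min\{C,K\}/\varepsilon^2)$ rescorings. For fixed $r$, $C$ and $K$, the cost is $\Theta(\varepsilon^{-1-1/(2^r-1)})$.

## 1 Introduction

How can we correct a generative model's bias when the model reasons before it answers? The usual correction divides by the probability of the answer. A reasoning model does not reveal that probability, since many traces can lead to the same answer.

Gideoni and Gal (2026) meet this problem in DME, an evolutionary algorithm that selects each parent by importance resampling. Given exact answer probabilities, they show that a batch of size $N$ has a bias of order $1/N$, governed by a $\chi^2$ divergence. For language models they use the probability of the answer given its own trace, a step they call *path marginalization*. Their theorem is stated for the exact probabilities.

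We ask how much of the guarantee can be recovered. We first show that no use of these own-trace probabilities recovers it. An algorithm must also score answers under other traces, an operation we call an *audit*. We then prove lower bounds on the number of audits and give a selection rule that matches them.

The table gives the worst-case cost of error $\varepsilon\le1/256$, up to constant factors. The parameters $C,K\ge32$ are defined in Section 2.3, and $J=\min\{C,K\}$.

| Rounds of audits | Expected audits, necessary and sufficient |
|---|---|
| $0$ | impossible for any fixed number of samples |
| $1$ | $KJ/\varepsilon^2$ |
| $2$ | $(K/\varepsilon)\min\{(J/\varepsilon)^{1/2},(J^2/\varepsilon)^{1/3}\}$ |
| any fixed $r$ | $(K/\varepsilon)\Lambda_r(\varepsilon,J)$, see (2) |
| unlimited | $K/\varepsilon$ |

Every upper bound uses only $O(C/\varepsilon)$ sampled answers. The obvious repair of path marginalization, averaging over more traces for each answer, uses one round and so must pay the product in the second row. Adaptive auditing brings the total cost down to $O((C+K)/\varepsilon)$.

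## 2 Preliminaries

We first recall DME, then define the access model and the two measures of difficulty.

### 2.1 DME and Path Marginalization

Fix a parent and omit it from the notation. The model draws a trace $z\sim p(z)$ and then an answer $y\sim p(y|z)$, both from countable sets. The marginal is $p(y)=\mathbb E_z\,p(y|z)$. Given a positive reward $R$, the target is
$$\pi(y)=f(y)/Z,\qquad f(y)=R(y)^\beta,$$
where $Z<\infty$ is unknown.

DME generates a batch and selects an answer with probability proportional to $f(y)/p(y)$. With path marginalization it uses $f(y)/p(y|z)$ instead.

### 2.2 Generations and Audits

An algorithm may sample, read and choose traces for free. It pays for two kinds of call.

- A **generation** takes a trace $z$, draws $y\sim p(\cdot|z)$, and returns $y$, $f(y)$ and $p(y|z)$.
- An **audit** takes a previously generated answer $y$ and any trace $z$, and returns $p(y|z)$.

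The algorithm may be randomized and adaptive, and it must return a generated answer. Its *error* is the total variation distance between the law of its output and $\pi$.

The models in our lower bounds ignore the parent. The bounds therefore apply to a whole evolutionary run, with generations counted across all steps.

### 2.3 Two Measures of Difficulty

Define
$$w(y)=\frac{\pi(y)}{p(y)},\qquad \kappa(y)=\frac{\mathbb E_z[p(y|z)^2]}{p(y)^2}.$$
Let $\mathcal P(C,K)$ be the class of instances (a model together with a target) for which
$$\mathbb E_\pi w\le C,\qquad \mathbb E_\pi\kappa\le K.\tag{1}$$

The first average is $1+\chi^2(\pi\|p)$, and this divergence is the one in the analysis of DME. The second measures how much an answer reveals about its trace, since $\kappa(y)=1+\chi^2(p(z|y)\|p(z))$. It equals one when answers are independent of traces, and it can be small even with infinitely many traces.

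Let $\mathcal E(N,M)$ be the infimum of the worst-case error on $\mathcal P(C,K)$ over algorithms that make at most $N$ generations and, on each instance in the class, at most $M$ audits in expectation. All proofs are in Appendix A.

## 3 Lower Bounds for Path Marginalization

### 3.1 Without Audits

An answer that few traces support can look exactly like one that many traces support. The two can have the same reward and the same own-trace probability while needing very different weights.

**Theorem 1 (Own-trace probabilities are insufficient).** *Let $\ell\ge2$ and $N\ge1$ be integers. Every algorithm with $N$ generations and no audits has error greater than $1-3/\ell$ on some instance in $\mathcal P(\ell,5\ell^2)$. The instance has $4\ell N$ answers, a constant reward, and $p(y|z)>0$ for all $y,z$.*

This covers path-marginalized DME, tempered versions of its weights, and any rule that remembers earlier batches.

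The linear dependence on the number $n$ of answers is tight. Ignore all probabilities and choose among the *distinct* generated answers in proportion to $f$. This returns $y$ with probability at least $\pi(y)(1-(1-p(y))^N)$. For a constant reward its error is thus at most $\sum_y\pi(y)/(eNp(y))\le nC/(eN)$.

### 3.2 With Audits

Audits can separate rare answers from common ones. However, even a common answer may be unsupported by most traces, so ruling it out takes many audits.

**Theorem 2 (Lower bound with audits).** *Let $C\ge4$, $K\ge16$ and $c=\min\{C,\sqrt K\}$. For all $N\ge1$ and $M\ge0$,*
$$\mathcal E(N,M)\ge\max\left\{\frac{C-1}{4N+2C},\ \Big(1-\frac2c\Big)\frac{K}{4M+3K}\right\}.$$

The first term comes from the two-point example of Block and Polyanskiy (2023). The second is the cost of the trace, and it does not decrease with $N$.

## 4 Audited Selection

We now give a selection rule that matches Theorem 2. It ranks candidates by a randomized version of DME's weight. It then multiplies that weight by the time needed to find another trace that supports the answer. Common answers are dismissed quickly, and low-ranked candidates are never audited.

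> **Algorithm 1: Audited Selection**
>
> **Input:** a model, an unnormalized target $f$, a batch size $N$, a horizon $T$.
>
> 1. For $i=1,\dots,N$, draw a fresh trace $z_i$, generate $y_i$, and draw $u_i$ uniformly from $(0,p(y_i|z_i))$.
> 2. Take the candidates in decreasing order of $f(y_i)/u_i$. Stop if $Tf(y_i)/u_i$ is below a priority already computed. Otherwise:
>    - Start a rate-one Poisson clock. At each ring, draw a fresh trace $z$, audit $(y_i,z)$, and declare a *hit* with probability $\min\{1,p(y_i|z)/u_i\}$.
>    - Run until the first hit, at time $\tau_i$, or until time $T$, whichever comes first.
>    - Set the priority $W_i=f(y_i)\min\{\tau_i,T\}/u_i$.
> 3. Return the answer with the largest priority.

The algorithm does not need to know $Z$, $C$ or $K$. It draws one trace per call, so charging for traces would not change the order of its cost.

### 4.1 Accuracy and Cost

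**Theorem 3 (Guarantee for audited selection).** *Let $N\ge2$ and $T>0$. On every instance in $\mathcal P(C,K)$, Algorithm 1 has error at most*
$$\frac{2C}{e(N+1)}+\frac{K}{eT},$$
*and its expected number of audits is at most*
$$\min\left\{\frac{e}{e-1}\,T,\ (T+K)\Big(1+\frac{4C}{N}\Big)\right\}.$$

Thus the whole batch costs fewer than $1.6T$ audits on average, however large it is. If (1) holds for every parent, using Algorithm 1 as DME's selection step gives this error bound at every step.

**Corollary 4 (Minimax error).** *Let $C\ge4$ and $K\ge16$. Then*
$$\frac1{22}\min\Big\{1,\frac CN+\frac KM\Big\}\le\mathcal E(N,M)\le\min\Big\{1,\frac CN+\frac KM\Big\}.$$
*Moreover, for $M>K$ and $c$ as in Theorem 2,*
$$\Big(1-\frac2c\Big)\frac K{4M+3K}\le\lim_{N\to\infty}\mathcal E(N,M)\le\frac{K}{e(M-K)}.$$

As $c$ and $M/K$ grow, the ratio of the last two bounds tends to $4/e<1.5$.

## 5 Auditing in Batches

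Language models are usually queried in parallel, whereas Algorithm 1 is sequential. We say an algorithm uses *$r$ rounds* if it submits its audits in at most $r$ batches, each fully specified before its replies arrive. Generations between batches may be fully adaptive.

For $0<a\le1\le b$, define
$$\Lambda_r(a,b)=\min_{i=0,\dots,r-1}\left(\frac{b^{2^i}}{a}\right)^{1/(2^i(r-i+1)-1)}.\tag{2}$$

**Theorem 5 (The cost of $r$ rounds).** *Let $C,K\ge32$, $0<\varepsilon\le1/256$ and $r\ge1$. Put $J=\min\{C,K\}$ and $\Lambda=\Lambda_r(\varepsilon,J)$.*

1. *Every $r$-round algorithm with a finite bound on its generations and error at most $\varepsilon$ on $\mathcal P(C,K)$ makes $\Omega(K\Lambda/(r^2\varepsilon))$ expected audits on some instance in the class. The implied constant is absolute.*
2. *An $r$-round implementation of Algorithm 1 has error at most $\varepsilon$ on $\mathcal P(C,K)$, using $\lceil2C/\varepsilon\rceil$ generations and at most $20rK\Lambda/\varepsilon$ expected audits.*

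For fixed $r$, $C$ and $K$, the term $i=r-1$ gives a cost of $\Theta(\varepsilon^{-1-1/(2^r-1)})$. The exponents of $1/\varepsilon$ are $2,\ 4/3,\ 8/7,\dots$

The two parameters of $\Lambda$ thus behave differently. Its exponent in $1/\varepsilon$ can fall geometrically with $r$, while its exponent in $J$ falls only like $1/r$. Taking $r=\lceil\log_2J\rceil+\lceil\log_2\log_2(1/\varepsilon)\rceil$ makes $\Lambda\le4$.

## 6 Related Work

When importance weights can be computed, Block and Polyanskiy (2023) determine the sample complexity of approximate rejection sampling up to logarithms. It is $\widetilde\Theta(C/\varepsilon)$ under a $\chi^2$ bound. Shin, Pang and Jun (2026) study a parameter-free uniform race for approximate rejection sampling. Our problem differs in that the weights cannot be computed.

Proposals with auxiliary variables are well studied. The balance heuristic (Veach and Guibas, 1995) and its stochastic version (West et al., 2020) score each sample under many mixture components, which is one round in our terms. Lew, Cusumano-Towner and Mansinghka (2022) give a general framework and compute the variance of its weights. Path marginalization is the case of their harmonic mean construction in which the prior over traces stands in for the posterior. These works analyze particular estimators. We know of no earlier minimax bound in terms of $C$ and $K$, with or without a limit on rounds.

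The closest algorithmic idea is due to Karp, Luby and Madras (1989). They estimate the volume of a union of sets using the waiting time until a random set contains a sampled point, and our $\tau_i$ adapts that idea. Bringmann et al. (2024) prove their query count optimal. Those results concern estimation and scale with the number of sets. Ours concern sampling and do not depend on the number of traces.

We borrow three other devices. Dividing a weight by a uniform variable comes from priority sampling (Duffield, Lund and Thorup, 2007). The variable $u_i$ is a slice variable (Neal, 2003). The schedule behind (2) joins the geometric and minimax grids of batched bandits (Perchet et al., 2016).

## 7 Discussion

A bias of order $C/N$ remains attainable for reasoning models, but the trace adds a cost that no selection rule in our access model avoids. This cost can be very large: if the trace determines the answer, then $\kappa(y)=1/p(y)$.

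The lower bounds are worst-case statements about distribution matching. They do not show that DME fails to find high rewards in practice. They also do not cover access to the probabilities of partial answers, or to a second model that proposes traces for a given answer.

Two quantitative gaps remain: the limiting constant of the audit term, which lies between $1/4$ and $1/e$, and the factors polynomial in $r$ in Theorem 5.

## Appendix A: Proofs

### A.1 The Hard Instances

There are $n$ answers, all with the same reward. Assign each answer a hidden level $\sigma(y)$, uniformly at random subject to level $i$ having $n_i=m_in$ answers. Thus level $i$ has target mass $m_i$. Choose $b_0=1$ and $b_i>1$ for $i\ge1$, and set
$$B=\sum_i n_ib_i,\qquad \mu(y)=b_{\sigma(y)}/B.$$

There are $H$ equally likely traces. Each has a hidden table of $d$ independent draws from $\mu$, and the tables are independent given $\sigma$. If $y$ occurs $\nu_z(y)$ times in the table of $z$, set $p(y|z)=\nu_z(y)/d$. Write
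$$k_i=\frac{B}{db_i},\qquad \gamma=\frac{N}{\min_{i\ge1}n_i},\qquad \rho_i=1-\frac1{(1-\gamma)k_i}.$$

**Lemma 6 (Posterior odds).** *Let $i\ge1$, and suppose $\gamma<1$ and $b_i\rho_i\ge1$. At any point in a run, let $y$ be a generated answer for which $t$ audits have been answered. Then*
$$\Pr(\sigma(y)=i\mid\text{history})\ge(1-\gamma)\frac{m_ib_i}{m_0}\,\rho_i^{\,t+1}\Pr(\sigma(y)=0\mid\text{history}).$$

*Proof.* Include the algorithm's randomness in the history. Each call reveals one count $\nu_z(v)$. Let $Y_z$ be the set of answers whose counts in trace $z$ have been revealed. Up to a factor independent of $\sigma$, the likelihood of the history is
$$\mathcal L(\sigma)=\prod_z\left[\big(1-\mu(Y_z)\big)^{d-\sum_{v\in Y_z}\nu_z(v)}\prod_{v\in Y_z}\mu(v)^{\nu_z(v)}\right].$$
The omitted factor contains the multinomial coefficients and the generation probabilities $\nu_z(v)/d$.

Only generated answers lie in $Y_z$, and every answer has $\mu$-mass at most $\gamma/N$. Hence $\mu(Y_z)\le\gamma$.

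Suppose $\sigma(y)=0$. Form $\sigma'$ by swapping the level of $y$ with that of a level-$i$ answer that has not been generated. Only the factors with $y\in Y_z$ change. By Bernoulli's inequality, each is multiplied by at least
$$b_i^{\nu_z(y)}\Big(1-\frac{b_i}{(1-\gamma)B}\Big)^d\ge b_i^{\nu_z(y)}\rho_i.$$
At most $t$ of these traces have $\nu_z(y)=0$. Each of the others contributes at least $b_i\rho_i\ge1$, and there is at least one because $y$ was generated. So $\mathcal L(\sigma')\ge b_i\rho_i^{t+1}\mathcal L(\sigma)$.

Each $\sigma$ has at least $(1-\gamma)n_i$ such swaps, and each $\sigma'$ arises from at most $n_0$ of them. Summing over the swaps proves the lemma. ∎

**Passing to a limit.** Each $\nu_z(y)$ is binomial with parameters $d$ and $\mu(y)$. As $H\to\infty$, the law of large numbers shows that the averages in (1) converge in probability to limits satisfying
$$C_\infty=\Big(\sum_im_ib_i\Big)\Big(\sum_i\frac{m_i}{b_i}\Big),\qquad K_\infty\le1+\sum_im_ik_i=1+\frac nd\,C_\infty.\tag{3}$$
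If $C_\infty<C$ and $K_\infty<K$, the instance lies in $\mathcal P(C,K)$ with probability tending to one.

Take an algorithm with error at most $\varepsilon$ and audit budget $M$ on the class. Halt it just before it would exceed $M'$ audits, returning any generated answer. By Markov's inequality, this adds at most $M/M'$ to its error on the class. It also bounds its cost outside the class.

Let $H\to\infty$ and then $M'\to\infty$. Averaged over the random instance, and up to vanishing terms, the output $\hat y$ satisfies
$$|\Pr(\sigma(\hat y)=i)-m_i|\le\varepsilon\ \text{ for all }i,\qquad\mathbb E[\text{audits}]\le M.\tag{4}$$

For Theorems 2 and 5 we prescribe the $m_i$, the $b_i$ and one of the $k_i$. We round $n_i$ and $d$ to integers and finally let $n\to\infty$. The rounding errors and $\gamma$ vanish, so those proofs use the prescribed values and $\gamma=0$.

### A.2 Proofs of Theorems 1 and 2

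*Proof of Theorem 1.* Put $\delta=1/\ell$. Use two levels, with
$$n=4\ell N,\qquad m_0=1-\delta,\qquad m_1=\delta,\qquad b_1=\ell^2,\qquad d=N.$$
By (3),
$$C_\infty=(1-\delta+\ell)(1-\delta+\delta^3)<\ell(1-\delta^2+\delta^3+\delta^4)\le\ell,$$
and $K_\infty<1+4\ell^2<5\ell^2$.

Here $\gamma=1/4$ and $k_1\ge n_1/d=4$, so $\rho_1\ge2/3$. Lemma 6 with $t=0$ gives $\Pr(\sigma(\hat y)=0)\le2\delta(1-\delta)$. Level $0$ has target mass $1-\delta$, so the average error is at least $1-3\delta+2\delta^2$.

For full support, replace $p(y|z)$ by $(1-\eta)p(y|z)+\eta/n$. An algorithm for this model can be simulated on the original one by transforming the reported probabilities. The two runs can be coupled to agree except with probability $N\eta$. The limits $C_\infty$ and $K_\infty$ are continuous in $\eta$. Taking $\eta$ small and then $H$ large gives an instance in the class with error above $1-3\delta$. ∎

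*Proof of Theorem 2.* For the first term, use one trace and two answers. Give one answer target mass $m=(C-1)/(2N+C-1)$ and proposal mass $m^2/(C-1)\le m$. Then $\mathbb E_\pi w\le C$ and $\kappa=1$. This answer is generated with probability at most $Nm^2/(C-1)\le m/2$. So the error is at least $m/2\ge(C-1)/(4N+2C)$.

For the second term, put
$$k=\frac{K-1}{c},\qquad Q=(c-1)(k-1)=K-c-k,\qquad\theta=\frac{M+k}{Q},\qquad m=\frac1{2\theta+1}.$$
Use two levels with $m_0=m$, $b_1=(c-1)/m$ and $k_1=k$. By (3), $C_\infty<c\le C$ and $K_\infty<1+kc=K$. Write
$$\rho=1-1/k,\qquad A=(1-m)b_1/m.$$
Lemma 6 applies because $b_1>3$ and $k>3$.

Let $a_t$ be the probability that the output has level $0$ and was audited exactly $t$ times. Applying the lemma at the end of the run gives
$$A\sum_t\rho^{t+1}a_t\le1.\tag{5}$$

Next consider the audits that are the $(j+1)$-th on their answer. The expected number of these on level-$0$ answers is at least $\sum_{t>j}a_t$. Apply the lemma just before each is answered. The expected number on level-$1$ answers is then at least $A\rho^{j+1}\sum_{t>j}a_t$. Summing over $j\ge0$ gives
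$$M\ge A\sum_ta_t\,\frac{\rho-\rho^{t+1}}{1-\rho}.$$
Combining this with (5),
$$\sum_ta_t\le\frac{1+M(1-\rho)}{A\rho}=\frac{\theta m^2}{1-m}=\frac m2.$$

By (4), the error is at least $m/2=Q/(4M+4k+2Q)$. Since $c$ and $k$ are both at most $K/c$, we have $Q\ge(1-2/c)K$ and $4k+2Q\le3K$. ∎

### A.3 Proofs of Theorem 3 and Corollary 4

For the analysis, give every candidate an infinite sequence of rings and audits. The candidates are then independent and identically distributed. Algorithm 1 returns the one with the largest priority, since a skipped candidate cannot have it. Define
$$g_y(u)=\mathbb E_z\min\{u,p(y|z)\},\qquad h_y(u)=g_y(u)/u.$$
The function $g_y$ is concave with $g_y(0)=0$. So $h_y$ is nonincreasing and $g_y'\le h_y$.

A candidate's pair $(y,u)$ has density $\Pr_z(p(y|z)>u)=g_y'(u)$. Given this pair, its hit time $\tau$ is exponential with rate $h_y(u)$.

For a horizon $t$, let $W(t)=f(y)\min\{\tau,t\}/u$. Let $F_y(s,t)$ be the probability that a candidate has answer $y$ and $Z/W(t)<s$. This event requires $u<t\pi(y)s$ and $\tau>u/(\pi(y)s)$. Therefore
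$$F_y(s,t)=\int_0^{t\pi(y)s}e^{-g_y(u)/(\pi(y)s)}g_y'(u)\,du=\pi(y)s\big(1-e^{-G_y(s,t)}\big),\tag{6}$$
where
$$G_y(s,t)=\frac{g_y(t\pi(y)s)}{\pi(y)s}.$$

Put $X=p(y|z)/(\pi(y)s)$. By Cauchy–Schwarz,
$$G_y(s,t)=\mathbb E_z\min\{t,X\}\ge\mathbb E_z\frac{X}{1+X/t}\ge\frac{(\mathbb EX)^2}{\mathbb EX+\mathbb E[X^2]/t}=\frac1{w(y)s+\kappa(y)/t}.\tag{7}$$

Let $F=\sum_yF_y$, a continuous distribution function in $s$ with $F(s,t)\le s$. From (6),
$$\sum_y\pi(y)s\min\{1,G_y(s,t)\}\le\frac e{e-1}F(s,t).\tag{8}$$
Also, $1-e^{-G}\ge1/(1+1/G)$. Together with (7) and Jensen's inequality, this gives $F\ge s/(1+Cs+K/t)$. Hence
$$s\le F\,(1+K/t)(1+2CF)\qquad\text{whenever }CF\le1/2.\tag{9}$$

Fix one candidate, and let $V_t$ be the minimum of $Z/W_j(t)$ over the other $N-1$. Then $\Phi_t=F(V_t,t)$ is a minimum of $N-1$ independent uniform variables, so
$$\mathbb E\Phi_t=\frac1N,\qquad\mathbb E\Phi_t^2=\frac2{N(N+1)}.\tag{10}$$

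*Proof of Theorem 3.* The output has law $q(y)=N\,\mathbb EF_y(V_T,T)$. Since $V_T\ge\Phi_T$, we have $q(y)\ge N\,\mathbb EF_y(\Phi_T,T)$. Using (6), (7), (10) and $e^{-G}\le1/(eG)$,
$$q(y)\ge\pi(y)\left(1-\frac{2w(y)}{e(N+1)}-\frac{\kappa(y)}{eT}\right).$$
Summing $(\pi(y)-q(y))_+$ over $y$ proves the error bound.

If a candidate is audited, then $Tf(y)/u$ is at least every other priority. For earlier candidates this is the stopping rule, and for later ones it follows from the ordering. So an audited candidate has $u\le T\pi(y)V_T$.

Given $(y,u)$, optional stopping shows that the expected number of rings up to time $\min\{\tau,T\}$ is
$$\mathbb E\min\{\tau,T\}\le\min\{1/h_y(u),T\}.$$
Since $V_T$ is independent of the candidate, the expected total number of audits is at most $N\,\mathbb E\Psi(V_T)$, where
$$\Psi(s)=\sum_y\int_0^{T\pi(y)s}\min\{1/h_y(u),T\}\,g_y'(u)\,du\le T\sum_y\pi(y)s\min\{1,G_y(s,T)\}.$$
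Now (8) and (10) give the bound $eT/(e-1)$.

For the other bound, we claim that $\Psi(s)\le(T+K)F(1+2CF)$, where $F=F(s,T)$. If $CF\le1/2$, this follows from $\Psi(s)\le Ts$ and (9). Otherwise it follows from (8), since $e/(e-1)<2$. Taking expectations with (10) finishes the proof. ∎

*Proof of Corollary 4.* The two terms in Theorem 2 are at least $\frac18\min\{1,C/N\}$ and $\frac1{14}\min\{1,K/M\}$. Their maximum is therefore at least $\frac1{22}\min\{1,C/N+K/M\}$.

The first upper bound is trivial if $N=1$ or $M=0$. Otherwise apply Theorem 3 with $T=(1-1/e)M$.

The limit exists because $\mathcal E$ is nonincreasing in $N$, and its lower bound is Theorem 2. Any fixed $T<M-K$ meets the audit budget for large $N$, which gives its upper bound. ∎

### A.4 Proof of Theorem 5

**The grid.** Let $0<a\le1\le b$. For a parameter $\lambda$, define
$$\xi_1=a,\qquad\xi_{j+1}=\max\{\lambda\xi_j,\sqrt{\lambda\xi_j}\}.$$
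Equivalently,
$$\xi_{j+1}\min\{1,\xi_{j+1}\}=\lambda\xi_j.\tag{11}$$
The value $\xi_{r+1}$ is continuous, strictly increasing and unbounded in $\lambda$, and it is at most one at $\lambda=1$. So a unique $\lambda\ge1$ gives $\xi_{r+1}=b$.

For this $\lambda$ the sequence is nondecreasing. It takes some number $i<r$ of square-root steps followed by linear steps, and any other choice of $i$ gives a value no larger. Thus
$$b=\max_{0\le i<r}\lambda^{r-i+1-2^{-i}}a^{2^{-i}},$$
which says that $\lambda=\Lambda_r(a,b)$.

**Lower bound.** Put $\alpha=4\varepsilon$, and take the grid from $\xi_1=64\alpha$ to $\xi_{r+1}=J/32$. In (2), the exponents of $b$ and $1/a$ are at most one. So the grid's parameter satisfies $\lambda\ge\Lambda/8192$.

Use levels $0,\dots,r+1$, with $k_0=K/(4\alpha)$ and $b_j=\xi_j/\alpha$ for $j\ge1$. Set
$$m_0=m_1=\alpha,\qquad m_j=\frac{\min\{1,\xi_j\}}{4r}\quad(2\le j\le r).$$
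Level $r+1$ receives the remaining mass, which is at least $1/2$. Then
$$\sum_j\frac{m_j}{b_j}\le\alpha+\frac\alpha{64}+\frac\alpha4+\alpha<3\alpha,\qquad\sum_jm_jb_j\le\frac J{32\alpha}.$$
By (3), $C_\infty<C$ and $K_\infty<1+3K/4<K$.

For $j\ge1$ we have $b_j\ge64$ and $k_j=K/(4\xi_j)\ge8$. If an answer has had $t\le k_j/4$ audits, then $\rho_j^{t+1}\ge5/8>1/2$. Lemma 6 therefore gives
$$\Pr(\sigma(y)=0\mid\text{history})\le\eta_j\Pr(\sigma(y)=j\mid\text{history}),\qquad\eta_j=\frac{2\alpha}{m_jb_j}.\tag{12}$$
Here $\eta_1=1/32$. By (11), $\eta_{j+1}\le8r\alpha^2/(\lambda\xi_j)$ for $1\le j\le r$.

By (4) and (12), the probability of returning a level-$0$ answer with at most $k_1/4$ audits is at most $(\alpha+\varepsilon)/32<\alpha/4$.

Any answer that ends with more than $k_1/4$ audits has the following property for some $j\in\{1,\dots,r\}$:

> It had at most $k_{j+1}/4$ audits before round $r+1-j$, and more than $k_j/4$ after it.

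For a fixed $j$, the set of answers with this property is determined when that round is submitted. Its expected size is at most $4M/k_j=16M\xi_j/K$. At that moment, each member has level $0$ with conditional probability at most $\eta_{j+1}$. Together with (4), this yields
$$\frac{3\alpha}4\le\Pr(\sigma(\hat y)=0)\le\frac\alpha4+\frac{128r^2\alpha^2M}{K\lambda}.$$
Hence $M\ge K\lambda/(1024r^2\varepsilon)$, proving part 1.

**Upper bound.** Take $T=K/\varepsilon$ and $N=\lceil2C/\varepsilon\rceil$. By Theorem 3, returning the candidate with the largest $W_i(T)$ gives error at most $2\varepsilon/e$. We show how to find it in $r$ rounds.

Use the grid from $\xi_1=\varepsilon$ to $\xi_{r+1}=J$, whose parameter is $\Lambda$. Set $t_0=0$ and $t_j=K/\xi_{r+1-j}$ for $1\le j\le r$. Then $t_1=\Lambda K/J\ge1$ and $t_r=T$.

Draw all the clocks in advance, which needs no audits. Call a candidate *silent* if its clock does not ring by time $1$. Define
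$$\underline W_i^{\,0}=\frac{f(y_i)}{u_i}\mathbf 1\{i\text{ is silent}\},\qquad\underline W_i^{\,j}=W_i(t_j)\quad(j\ge1).$$
These values are nondecreasing in $j$ and at most $Tf(y_i)/u_i$.

Candidate $i$ is *live* after round $j$ if
$$\tau_i>t_j\qquad\text{and}\qquad Tf(y_i)/u_i\ge\max_l\underline W_l^{\,j}.$$
Round $j+1$ performs all audits in $(t_j,t_{j+1}]$ for the live candidates. A candidate dropped after a hit has a known final priority. One that fails the second condition can never attain a later maximum. So every maximum can be computed, and the correct winner is known after round $r$.

*The first round.* Let $\varphi(v)=\sum_yg_y(vf(y))$ be the distribution function of $u/f(y)$. It is continuous and concave with $\varphi(0)=0$, so $\varphi(Tv)\le T\varphi(v)$.

Fix a candidate. Let $v^*$ be the minimum of $u_l/f(y_l)$ over the other silent candidates, or $\infty$ if there are none. The fixed candidate is initially live only if $u/f(y)\le Tv^*$. This event is independent of its own clock, and its probability is at most
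$$T\,\mathbb E\varphi(v^*)=T\,\mathbb E\frac1{1+\mathrm{Bin}(N-1,1/e)}\le\frac{eT}N.$$
The first round therefore has expected cost at most $\min\{N,eT\}\,t_1\le(3J/\varepsilon)t_1=3T\Lambda$.

*Later rounds.* Let $t=t_j$ with $1\le j<r$. The expected number of live candidates is at most $N\,\mathbb EL(V_t)$, where
$$L(s)=\sum_y\int_0^{T\pi(y)s}e^{-th_y(u)}g_y'(u)\,du.$$
Write $F=F(s,t)$. We bound $L$ in two ways.

First, the integrand is at most $h_ye^{-th_y}\le1/t$. The integral is also at most $g_y(T\pi(y)s)\le(T/t)g_y(t\pi(y)s)$. With (8), these give
$$L(s)\le2(T/t)F.\tag{13}$$

Second, $h_ye^{-th_y}\le1/(t^2h_y)$. On the range of integration, (7) gives $h_y(u)\ge G_y(s,T)/T\ge1/(Tw(y)s+\kappa(y))$. Hence
$$L(s)\le\frac{Ts}{t^2}(TCs+K).\tag{14}$$

Suppose $t\ge K$. If $CF\le1/2$, then (9) gives $s\le4F$, which we substitute in (14). If $CF>1/2$, then (13) gives $L(s)\le4(T/t)^2CF^2$. In both cases,
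$$L(s)\le\frac T{t^2}\big(16TCF^2+4KF\big).$$
By (10), the expected number of live candidates is at most
$$\frac T{t^2}\Big(\frac{32TC}{N+1}+4K\Big)\le\frac{20TK}{t^2}.$$
If $t<K$, then (13) and (10) bound it by $2T/t$.

Each live candidate needs at most $t_{j+1}$ further audits in expectation. By (11), round $j+1$ therefore has expected cost at most
$$20\,\frac T{t_j}\min\Big\{1,\frac K{t_j}\Big\}\,t_{j+1}=20T\Lambda.$$
Summing over the $r$ rounds proves part 2. ∎
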